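# The Single-Sided Genie Bound for Deterministic Relay Networks Has Worst-Case Gap Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic network in which $K$ users exchange private messages through a relay that may have messages of its own. Zewail, Mohasseb, Nafie and El Gamal conjectured that its capacity region is given, for every $K$, by the single-sided genie bound. Plain routing achieves half of that bound. We prove that no larger fraction can be guaranteed for all $K$ by any code, including nonlinear and adaptive codes. For every $L\ge3$ we construct a set of $m$ unit-rate messages, in a network with equal gains, for which the genie bound asks for at most $(1/2+1/L)m$ signal levels, while every code needs at least $(1-1/L)m$. The construction is probabilistic and uses $2^{2^{O(L\log L)}}$ users. The proof rests on a new upper bound, in which the acyclic message sets of the genie argument are replaced by message sets of large *entropic girth*. The same gap appears in the degrees of freedom of the Gaussian MIMO Y-channel, where it contradicts, for large $K$, an earlier characterization of the region.

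## I. Introduction

When users exchange data through a relay, each of them can cancel what it has sent, so one relay transmission may serve several messages. The deterministic model of [1] removes noise from this problem and leaves a basic question: how much can this side information save? For small networks, the proposed answer is a genie-aided bound that counts acyclic sets of messages. This paper determines how far from the capacity that answer can be as the network grows.

### A. Related Work

The multi-pair relay network was solved in [2] by aligning opposite messages on common signal levels. Following [5], we call this the Simple Ordering Scheme (SOS). The single-sided genie and the use of detours were introduced in [3], and the three-user Y-channel was solved in [4]. Zewail et al. [5] treated four users with relay messages. In Section VIII of that paper they wrote down the genie bound for any number of users and conjectured that the SOS and detours achieve it. Later, Theorem 1 of [6] asserted that the analogous bound is the degrees-of-freedom (DoF) region of the $K$-user MIMO Y-channel whenever the relay has no more antennas than a user.

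The downlink is an index coding problem in which each message is known to one user and wanted by one user [7]. Yu and Neely [8] identified the gap between the acyclic bound and cyclic codes with the integrality gap of a linear program. That gap approaches two on suitable digraphs of large girth, as shown by Newman and Vempala [9]. This limits cyclic codes, but it leaves open whether better codes can reach the genie bound. The distinction matters, since in wired networks coding is now known to deliver messages over long distances at a vanishing fraction of the routing cost [10], [11].

For converses that hold for all codes, Blasiak, Kleinberg and Lubetzky [12] composed entropy inequalities along lexicographic products. They obtained large gaps in general index coding, on instances where each message is known at many receivers. For undirected wired networks, [13] combines bounds on contracted graphs, and [14] proves an unbounded gap between the cut bound and the coding capacity. Our problem has an additional constraint. At least half of the traffic is always acyclic, so a gap near two requires a network in which the cycles are as hard to break as possible and coding nevertheless saves almost nothing.

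### B. Considered Scenarios and Contributions

We allow any number of users, non-reciprocal gains, relay messages, and arbitrary adaptive encoders. The contributions are as follows.

1. We derive an upper bound for every digraph of entropic girth at least $L$. The genie bound is the case of acyclic digraphs.
2. We construct digraphs of arbitrarily large entropic girth whose acyclic subgraphs contain little more than half of the arcs.
3. We conclude that the worst-case ratio between the genie bound and the capacity region tends to exactly two as $K\to\infty$. Equal gains suffice, and relay messages are not needed.

The main step is Lemma 2, which raises the entropic girth by one when blocks are joined by a matching. Joining blocks in this way to control the ordinary girth goes back to Sachs [16]. Measuring coding savings by the entropy left after the broadcast is the viewpoint of Riis [15]. To our knowledge, the entropy inequality and its behavior under this operation are new.

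### C. Outline

Section II gives the model and Section III the main result. Section IV covers achievability. Section V constructs the traffic patterns, and Section VI proves the upper bound. Examples follow in Section VII, consequences for other $K$-user results in Section VIII, and conclusions in Section IX. The two lemmas behind the construction are proved in the appendices.

## II. System Model

The users are $1,\dots,K$ and the relay is node $0$. There are no direct links between users. In each channel use, user $i$ sends one bit on each of the uplink levels $1,\dots,n_{i0}$, and the relay receives the XOR of the bits on each level. The relay sends one bit on each downlink level, and user $i$ hears levels $1,\dots,n_{0i}$.

For distinct nodes $i,j$, node $i$ has a message $W_{ij}$ of rate $R_{ij}$ for node $j$. The messages are independent and uniform. Every transmitted symbol may be any function of the sender's messages and past observations. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing error probability as the block length $T$ grows.

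For a nonempty set $S$ of users, let $\bar S$ consist of all other nodes, including the relay. Write
$$R(A,B)=\sum_{i\in A,\,j\in B}R_{ij},\qquad n_{\rm up}(S)=\max_{i\in S}n_{i0},\qquad n_{\rm dn}(S)=\max_{i\in S}n_{0i}.$$
Let
$$\gamma_S(R)=\max_{\prec}\sum_{i,j\in S,\ i\prec j}R_{ij},$$
where the maximum is over all linear orders of $S$. The *genie region* $\mathcal G$ of [5] consists of the nonnegative tuples such that, for every $S$,
$$R(S,\bar S)+\gamma_S(R)\le n_{\rm up}(S),\qquad R(\bar S,S)+\gamma_S(R)\le n_{\rm dn}(S).\tag{1}$$

By an *equal-gain network* we mean one in which all gains equal some $n$ and the relay has no messages to send or receive. In this case (1) reduces to $\gamma(R)\le n$, where $\gamma$ is $\gamma_S$ for the set of all users.

Digraphs have no loops or repeated arcs, but may contain two opposite arcs. A digraph $D$ on the users defines the traffic with rate one on each arc and zero elsewhere. For this traffic, $\gamma(D)$ is the largest number of arcs in an acyclic subgraph. We put $\mu(D)=\gamma(D)/|E(D)|$.

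## III. Main Result

Let $\rho_K$ be the smallest number such that $\mathcal G\subseteq\rho_K\,\mathcal C$ for every $K$-user network. Let $\rho_K^{=}$ be the same quantity for equal-gain networks. The conjecture of [5] would give $\rho_K=1$.

**Theorem 1.** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $K$,*
$$2-c_1\frac{\log\log\log K}{\log\log K}\ \le\ \rho_K^{=}\ \le\ \rho_K\ \le\ 2,\qquad \rho_K^{=}\le 2-\frac{c_2}{\log K\,\log\log K}.$$
*In particular, both ratios tend to $2$.*

*Moreover, for every integer $L\ge3$ there is a set of $m\ge1$ unit-rate messages among $2^{2^{O(L\log L)}}$ users with the following properties in an equal-gain network. The genie bound is satisfied whenever $n\ge(1/2+1/L)m$, but the rates are achievable only if $n\ge(1-1/L)m$. The latter holds even if the relay knows all messages in advance.*

Routing delivers these messages with $n=m$. Thus the genie bound allows coding to nearly double the throughput, while the true gain is at most $L/(L-1)$.

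## IV. Achievability

This section proves the upper estimates on $\rho_K$ and $\rho_K^{=}$. It uses only known schemes.

### A. The Simple Ordering Scheme

Put $\sigma_S(R)=\sum_{\{i,j\}\subseteq S}\max(R_{ij},R_{ji})$.

**Lemma 1.** *The SOS achieves every tuple such that, for every $S$,*
$$R(S,\bar S)+\sigma_S(R)\le n_{\rm up}(S),\qquad R(\bar S,S)+\sigma_S(R)\le n_{\rm dn}(S).\tag{2}$$
*Routing alone suffices if (2) holds with $\sigma_S(R)$ replaced by the total rate inside $S$.*

*Proof.* Work over a long block. For each pair of users, pair as many bits of $W_{ij}$ and $W_{ji}$ as possible. Each such pair forms one item, which the relay receives and forwards as an XOR. Every other bit forms an item by itself.

An item sent on the uplink needs a level that all its senders can reach. These sets of levels are nested. An assignment therefore exists if, for each $t$, the items with a sender in $S=\{i:n_{i0}\le t\}$ have total rate at most $t$. That rate is $R(S,\bar S)+\sigma_S(R)$.

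The relay forwards the items during the next block, and the same count applies with receivers in place of senders. Omitting the pairing gives the last statement. ∎

An order of $S$ and its reverse together count every message inside $S$. Hence the total rate inside $S$ is at most $2\gamma_S(R)$. If $R\in\mathcal G$, routing therefore achieves $R/2$, and $\rho_K\le2$.

### B. Cyclic Coding for Equal Gains

Consider bits $x_1,\dots,x_\ell$ on the arcs of a directed cycle. The relay can receive and broadcast the sums $x_t\oplus x_{t+1}$, $t<\ell$, on $\ell-1$ levels. Each user on the cycle knows one of the bits and recovers the others [7], [8]. Thus $\Sigma-\nu$ levels suffice, where $\Sigma$ is the sum rate and $\nu$ is the largest value of a fractional cycle packing with arc capacities $R_{ij}$.

The least weight of a set of arcs meeting every directed cycle is $\tau=\Sigma-\gamma(R)$, and $\tau\le\gamma(R)$. By [17] and linear programming duality, every nonnegatively weighted digraph on $K$ vertices satisfies $\tau\le\alpha\nu$, where $1\le\alpha=O(\log K\log\log K)$. Consequently,
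$$\Sigma-\nu\le\gamma(R)+(1-1/\alpha)\tau\le(2-1/\alpha)\gamma(R),$$
which is the upper estimate on $\rho_K^{=}$.

## V. Traffic of Large Entropic Girth

A *polymatroid* on a finite set is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. We denote unions by commas and write $h(A\mid C)=h(A,C)-h(C)$. Joint entropy, conditioned on any fixed random variable, is a polymatroid. If $h$ is a polymatroid, so is $h(\cdot\mid C)$, and this function is nonincreasing in $C$.

For a vertex $v$ of a digraph, let $O_v$ and $I_v$ be its sets of outgoing and incoming arcs. They represent the messages that user $v$ knows and wants, respectively.

**Definition.** Let $L\ge2$ be an integer. A digraph with arc set $E$ has *entropic girth at least $L$* if every polymatroid $h$ on $E$ satisfies
$$L\,h(E)\le\sum_v\big[h(O_v)+(L-1)\,h(I_v\mid O_v)\big].\tag{3}$$

Placing one common random bit on the arcs of a directed cycle shows that (3) forces every directed cycle to have length at least $L$. The converse fails, as Example 1 will show.

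An acyclic digraph satisfies (3) for every $L$. Indeed, $h(E)\le\sum_v h(O_v)$ by subadditivity, and $h(E)\le\sum_v h(I_v\mid O_v)$ by the chain rule in reverse topological order.

### A. Main Result

**Theorem 2.** *For every $L\ge3$ there is a digraph $D_L$ of entropic girth at least $L$ with $\mu(D_L)\le1/2+1/L$. It has $2^{k^{L-2}}$ vertices and maximum degree at most $k$, where $k=O(L^6\log L)$.*

Here and below, the degree counts both incoming and outgoing arcs. The construction uses two operations.

### B. Joining Blocks by a Matching

A set of arcs is a *matching* if no two of them share a vertex.

**Lemma 2.** *Let $L\ge3$, and let $B$ be a digraph of entropic girth at least $L-1$. Suppose the vertices of a digraph $D$ are partitioned into blocks $V_b$, indexed by the vertices of $B$, so that:*

1. *each block induces a digraph of entropic girth at least $L$;*
2. *an arc goes from $V_b$ to a different block $V_{b'}$ only if $(b,b')$ is an arc of $B$;*
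3. *the arcs between different blocks form a matching.*

*Then $D$ has entropic girth at least $L$.*

*Proof.* The proof is in Appendix A. ∎

The digraph $B$ needs only the value $L-1$, and this is what permits an induction on $L$. Informally, the missing unit is gained because information must enter and leave a block at different vertices.

### C. Thinning a Product

The Cartesian power $B^k$ has the $k$-tuples of vertices of $B$ as its vertices. An arc of *direction* $j$ changes coordinate $j$ along an arc of $B$ and fixes the other coordinates. Call a spanning subgraph of $B^k$ *thin* if its arcs of each direction form a matching.

**Corollary 1.** *If $L\ge3$ and $B$ has entropic girth at least $L-1$, then every thin subgraph of $B^k$ has entropic girth at least $L$.*

*Proof.* Use induction on $k$. For $k=0$ there are no arcs. For $k\ge1$, partition the vertices by their last coordinate. Each block induces a thin subgraph of $B^{k-1}$, and the arcs between blocks are those of direction $k$. Lemma 2 applies. ∎

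It remains to find a thin subgraph without increasing $\mu$ by much. Fix $0<\varepsilon\le1/4$ and a positive integer $k$ such that
$$\varepsilon^3k\ge768\,\big(\ln(k^2+1)+2\big).\tag{4}$$
Call a digraph with $N$ vertices and mean degree $d$ *well spread* if
$$1\le d\le k\qquad\text{and}\qquad\sum_v\deg(v)\big(\deg(v)-1\big)\le16d^2N.$$

**Lemma 3.** *If $B$ is well spread, then $B^k$ has a thin, well spread subgraph $D$ with $\mu(D)\le\mu(B)+6\varepsilon$.*

*Proof.* The proof is in Appendix B. ∎

*Proof of Theorem 2.* Take $\varepsilon=1/(6L^2)$. Then (4) holds for some $k=O(L^6\log L)$.

Start with the directed cycle on two vertices. It is well spread and has $\mu=1/2$. It has entropic girth at least $2$, because $O_v\cup I_v=E$ at both vertices.

Apply Lemma 3 a total of $L-2$ times. By Corollary 1, each application raises the guaranteed entropic girth by one. It also raises the number of vertices to the power $k$ and increases $\mu$ by at most $1/L^2$. The final digraph is a union of $k$ matchings, so its maximum degree is at most $k$. ∎

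## VI. The Upper Bound Based on Entropic Girth

Let $D[S]$ denote the set of arcs of $D$ with both ends in $S$.

**Theorem 3.** *Consider any network of Section II, and let $D$ be any digraph on its users with entropic girth at least $L$. Every $R\in\mathcal C$ satisfies, for every $S$,*
$$R(\bar S,S)+\Big(1-\frac1L\Big)\sum_{(i,j)\in D[S]}R_{ij}\le n_{\rm dn}(S),\tag{5}$$
$$R(S,\bar S)+\Big(1-\frac1L\Big)\sum_{(i,j)\in D[S]}R_{ij}\le n_{\rm up}(S).\tag{6}$$

Taking $D$ acyclic and letting $L\to\infty$ recovers (1).

Both parts of the proof use the same observation. Let $W_{\rm in}$ be the messages on $D[S]$, and let $r$ be their total rate. Suppose a random variable $Q$ determines the channel outputs of all users in $S$, as well as all messages that these users send outside $D[S]$. Apply (3) to
$$h(F)=H(W_{F\cap D[S]}\mid Q).$$
For $v\in S$, Fano's inequality gives $h(I_v\mid O_v)=o(T)$. For $v\notin S$, this term is zero. Also $\sum_v h(O_v)\le Tr+o(T)$. Therefore
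$$H(W_{\rm in}\mid Q)\le\frac{Tr}{L}+o(T).\tag{7}$$

### A. The Downlink Upper Bound

Let $Z$ be everything the relay sends on levels $1,\dots,n_{\rm dn}(S)$. Let $W_{\rm cut}$ be the messages from $\bar S$ to $S$. Let $W_{\rm rest}$ be all messages other than $W_{\rm in}$ and $W_{\rm cut}$.

Inequality (7) applies with $Q=(Z,W_{\rm rest})$. Given $W_{\rm in}$ as well, we can run the decoder of every user in $S$, so $H(W_{\rm cut}\mid W_{\rm in},Q)=o(T)$. Hence
$$
\begin{aligned}
T\,n_{\rm dn}(S)&\ge I(W_{\rm in},W_{\rm cut};Z\mid W_{\rm rest})\\
&=H(W_{\rm in})+H(W_{\rm cut})-H(W_{\rm in}\mid Q)-H(W_{\rm cut}\mid W_{\rm in},Q)\\
&\ge T\big[R(\bar S,S)+(1-1/L)r\big]-o(T).
\end{aligned}
$$
This proves (5). Nothing was assumed about how the relay forms $Z$, so (5) also holds when the relay knows all messages.

### B. The Uplink Upper Bound

Now let $Z$ be everything the relay receives, and let $W_{\rm cut}$ be the messages from $S$ to $\bar S$. Again let $W_{\rm rest}$ be the messages other than $W_{\rm in}$ and $W_{\rm cut}$. It includes every message originating in $\bar S$.

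The variable $W_{\rm rest}$ and the past of $Z$ determine the relay's transmissions so far. They therefore determine the past outputs of every user, and the current inputs of the users outside $S$. Only levels $1,\dots,n_{\rm up}(S)$ of the current reception remain undetermined. It follows that $H(Z\mid W_{\rm rest})\le T\,n_{\rm up}(S)$.

From $(Z,W_{\rm rest})$ we can run the decoder of every node in $\bar S$, so $H(W_{\rm cut}\mid Z,W_{\rm rest})=o(T)$. Inequality (7) applies with $Q=(Z,W_{\rm rest},W_{\rm cut})$. Thus
$$
\begin{aligned}
T\,n_{\rm up}(S)&\ge H(W_{\rm in})+H(W_{\rm cut})-H(W_{\rm cut}\mid Z,W_{\rm rest})-H(W_{\rm in}\mid Q)\\
&\ge T\big[R(S,\bar S)+(1-1/L)r\big]-o(T),
\end{aligned}
$$
which proves (6). ∎

### C. Completing the Proof of Theorem 1

Put a unit-rate message on each of the $m$ arcs of $D_L$. By Theorem 2, the genie bound holds when $n\ge(1/2+1/L)m$. By (5), with $S$ the set of all users, achievability requires $n\ge(1-1/L)m$.

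Now take $n=\gamma(D_L)$, so that the unit-rate tuple lies in $\mathcal G$. If $t$ times this tuple is achievable, (5) gives
$$t\le\frac{1/2+1/L}{1-1/L}=\frac{L+2}{2L-2}.\tag{8}$$
Adding isolated vertices affects neither (3) nor $\gamma$. Hence $\rho_K^{=}\ge2-6/(L+2)$ whenever $K\ge2^{k^{L-2}}$. For large $K$, this permits $L=\lfloor c\log\log K/\log\log\log K\rfloor$ with an absolute constant $c>0$. Together with Section IV, this proves Theorem 1. ∎

The same bound approximates the capacity for a family of traffic patterns with arbitrary gains. Say that $R$ *follows* $D$ if $R_{ij}\ge R_{ji}$ for every arc $(i,j)$, and users that are not adjacent in $D$ exchange no messages. The relay messages are unrestricted.

**Corollary 2.** *If $D$ has entropic girth at least $L\ge3$ and $R\in\mathcal C$ follows $D$, then the SOS achieves $(1-1/L)R$.*

*Proof.* Since $D$ has no cycle of length two, the sums over $D[S]$ in (5) and (6) equal $\sigma_S(R)$. Thus $(1-1/L)R$ satisfies (2). ∎

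## VII. Numerical Examples

### A. Example 1: Ordinary Girth Is Not Enough

This example is a subdivided butterfly network. For $i=1,2,3$, take disjoint directed paths of three arcs from $a_i$ to $b_i$. Add an arc from $b_i$ to $a_j$ for all $i\ne j$. There are 12 users and 15 unit-rate messages, and the shortest directed cycle has length 8.

For bits with $x_1\oplus x_2\oplus x_3=0$, put $x_i$ on the $i$th path and on both arcs entering $a_i$. These assignments form a two-dimensional subspace of $\mathbb F_2^{15}$. Within this subspace, the outgoing bits at every vertex determine its incoming bits.

The relay can receive and broadcast 13 parity checks defining the subspace, after which every user can decode. Since $13<(1-1/8)\cdot15$, Theorem 3 would be false with ordinary girth in place of entropic girth.

### B. Example 2: The First Step of the Construction

Every orientation of the $k$-dimensional cube is a thin subgraph of the $k$th power of the two-vertex cycle. By Corollary 1 and Theorem 3, its $m=k2^{k-1}$ unit-rate messages need at least $2m/3$ levels.

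Take $k=200$ and $K=2^{200}$, and orient the edges independently and uniformly. The cube has at most $201^K$ acyclic orientations (see Appendix B). By Hoeffding's inequality, the random orientation agrees with a given one on more than $0.664m$ edges with probability at most $e^{-5.37K}$. Since $\ln201<5.31$, some orientation has $\gamma\le0.664m<2m/3$.

One step therefore already refutes the conjecture. Further steps enlarge the gap: by (8), it is at least $1.5$ for $L=10$ and at least $1.9$ for $L=58$.

## VIII. Consequences for Other $K$-User Results

### A. The Gaussian MIMO Y-Channel

Consider the model of [6], with fixed complex channel matrices, power $P$, and $N$ antennas at the relay. Its Theorem 1 states that, if each user has at least $N$ antennas, the DoF region is $\{\mathbf d\ge0:\gamma(\mathbf d)\le N\}$.

**Corollary 3.** *For any numbers of user antennas and any digraph $D$ of entropic girth at least $L$, every achievable DoF tuple satisfies*
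$$(1-1/L)\sum_{(i,j)\in E(D)}d_{ij}\le N.$$

*Proof.* Repeat Section VI-A with $S$ the set of all users and $Z$ the collection of all their received signals. The downlink is memoryless and has $N$ transmit antennas. Its capacity with cooperating receivers is at most $N\log P+O(1)$, with or without feedback. Hence $I(W_{\rm in};Z\mid W_{\rm rest})\le T(N\log P+O(1))$. Apply (7), let $T\to\infty$, and then let $P\to\infty$. ∎

The tuple with value $N/\gamma(D_L)$ on each arc of $D_L$, and zero elsewhere, belongs to the region stated in [6]. By Corollary 3, its achievable multiples obey (8). The achievability assertion of that theorem therefore fails for large $K$, by a factor tending to two.

### B. Bounds Assembled from Small Networks

One might try to repair the genie bound by using exact results for networks with at most $q$ users. A natural way is to merge users into groups and then recurse inside the groups. We show that this does not reduce the worst-case gap.

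Consider an equal-gain network. Take a rooted tree whose leaves are the users and whose nodes have at most $q$ children. At an internal node $x$, merge the users below each child into a single user, and let $R^x$ be the traffic between these merged users. Let $n^*(R^x)$ be the infimum of the number of levels it needs, allowing time sharing. Define
$$\Gamma_q(R)=\max_{\text{trees}}\ \sum_x n^*(R^x).$$
This is the most that adding such small-network bounds could give. For $q=2$ it equals $\gamma(R)$.

**Proposition 1.** *If $R$ has sum rate $\Sigma$, then $\Gamma_q(R)-\Sigma/2\le q\,(\gamma(R)-\Sigma/2)$.*

*Proof.* Fix a tree. Let $\Sigma_x$ be the sum rate of $R^x$, and let $\Delta_x=\sum_{\{a,b\}}|R^x_{ab}-R^x_{ba}|$. The SOS gives $n^*(R^x)\le(\Sigma_x+\Delta_x)/2$.

The pairs of children of $x$ can be partitioned into at most $q$ matchings, one of which carries at least $\Delta_x/q$. Place the two children of each pair in this matching consecutively, with the heavier direction pointing forward. List these pairs and the unmatched children in some order or in its reverse, keeping the order within each pair. One of the two lists has forward traffic at least $\Sigma_x/2+\Delta_x/(2q)$.

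Nesting these lists orders all the users. Each message is counted at exactly one node, so $\gamma(R)\ge\Sigma/2+\sum_x\Delta_x/(2q)$. The claim follows. ∎

For $D_L$ this gives $\Gamma_q\le(1/2+q/L)m$, whereas $(1-1/L)m$ levels are needed. The gap therefore still tends to two for every fixed $q$.

## IX. Conclusions

The largest fraction of the single-sided genie region that is achievable in every deterministic relay network is exactly one half, and routing already attains it. Entropic girth supplies a converse that detects this loss for arbitrary codes, in both the deterministic and the Gaussian model.

The networks constructed here are extremely large, and we make no claim that gaps near two occur at practical sizes. The rate at which $\rho_K^{=}$ approaches two remains open between the estimates of Theorem 1. We also do not know whether sparse random traffic exhibits the same gap.

## Appendix A: Proof of Lemma 2

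Put $\lambda=L-1$, and let $h$ be a polymatroid on the arc set $E$ of $D$. Let $F$ be the set of arcs between different blocks. For each block $V_b$, let $E_b$ be its internal arcs, $P_b$ the arcs leaving it, and $Q_b$ the arcs entering it.

*Step 1: The inequality for $B$.* Associate with each arc $(b,b')$ of $B$ the set of arcs from $V_b$ to $V_{b'}$. Applying $h$ to unions of these sets gives a polymatroid on the arcs of $B$. By (3) for $B$ and subadditivity,
$$\lambda h(F)\le\sum_{e\in F}h(e)+(\lambda-1)\sum_b h(Q_b\mid P_b).$$
We also have $h(E)\le h(F)+\sum_b h(E_b\mid P_b,Q_b)$. The chain rule gives
$$h(Q_b\mid P_b)+h(E_b\mid P_b,Q_b)=h(E_b\mid P_b)+h(Q_b\mid E_b,P_b).$$
Combining these three relations,
$$\lambda h(E)\le\sum_{e\in F}h(e)+\sum_b\Big[h(E_b\mid P_b,Q_b)+(\lambda-1)h(E_b\mid P_b)+(\lambda-1)h(Q_b\mid E_b,P_b)\Big].\tag{9}$$

*Step 2: The inequality for the blocks.* For $v\in V_b$, let $o_v=O_v\cap E_b$ and $i_v=I_v\cap E_b$. For a set $C$ of arcs, define
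$$\Phi_v(C)=h(o_v\mid C)+\lambda\,h(i_v\mid o_v,C).$$
This is nonincreasing in $C$. Applying (3) in the block $V_b$ to the polymatroid $h(\cdot\mid C)$ gives
$$L\,h(E_b\mid C)\le\sum_{v\in V_b}\Phi_v(C).$$
We use this with $C=P_b\cup Q_b$ and with $C=P_b$. Writing $v(e)$ for the head of $e$, we also have
$$h(Q_b\mid E_b,P_b)\le\sum_{e\in Q_b}h(e\mid o_{v(e)},i_{v(e)}).$$
Multiplying (9) by $L=\lambda+1$ now yields
$$
\begin{aligned}
\lambda L\,h(E)\le{}&\sum_{e\in F}\Big[(\lambda+1)h(e)+(\lambda^2-1)\,h(e\mid o_{v(e)},i_{v(e)})\Big]\\
&+\sum_b\sum_{v\in V_b}\Big[\Phi_v(P_b\cup Q_b)+(\lambda-1)\Phi_v(P_b)\Big].
\end{aligned}\tag{10}
$$

*Step 3: Charging the terms to vertices.* For each $e\in F$, charge $\lambda h(e)$ to its tail and the rest of its bracket to its head. Charge each bracket in the second line of (10) to its vertex $v$. It suffices to show that the total charge at every vertex $v$ is at most
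$$\lambda h(O_v)+\lambda^2h(I_v\mid O_v).\tag{11}$$
Since $F$ is a matching, there are three cases.

1. *The vertex $v$ meets no arc of $F$.* Its charge is at most $\lambda\Phi_v(\emptyset)$, which equals (11).

2. *The vertex $v$ is the tail of $e\in F$.* Then $e\in P_b$, $O_v=o_v\cup\{e\}$ and $I_v=i_v$. Its charge is at most $\lambda h(e)+\lambda\Phi_v(\{e\})$, which equals (11).

3. *The vertex $v$ is the head of $e\in F$.* Then $e\in Q_b$, $O_v=o_v$ and $I_v=i_v\cup\{e\}$. Dropping the subscript $v$, its charge is at most
$$h(e)+\Phi(\{e\})+(\lambda-1)\Phi(\emptyset)+(\lambda^2-1)h(e\mid o,i).$$
Since $h(e)+h(o\mid e)=h(o)+h(e\mid o)$, this equals
$$\lambda h(o)+h(e\mid o)+\lambda h(i\mid o,e)+\lambda(\lambda-1)h(i\mid o)+(\lambda^2-1)h(e\mid o,i).$$
Put $x=h(i\mid o,e)$, $y=h(e\mid o,i)$ and $z=h(i\mid o)-x\ge0$. Then $h(i\mid o)=x+z$, $h(e\mid o)=y+z$ and $h(i,e\mid o)=x+y+z$. The expression becomes
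$$\lambda h(o)+\lambda^2x+\lambda^2y+(\lambda^2-\lambda+1)z\ \le\ \lambda h(o)+\lambda^2h(i,e\mid o),$$
and the right side is (11).

Summing (11) over all vertices and dividing by $\lambda$ gives (3) for $D$. ∎

## Appendix B: Proof of Lemma 3

Let $B$ have $N$ vertices and mean degree $d$, and put $K=N^k$ and $\mu=\mu(B)$. The power $B^k$ has $K$ vertices and $kdK/2$ arcs. We sample its arcs at random and then delete conflicts.

*Step 1: Counting the orders.* The *forward set* of a linear order of the vertices is the set of arcs whose tail precedes their head. The arcs of $B^k$ are partitioned into copies of $B$, one for each direction and each value of the other coordinates. Hence every forward set contains at most a fraction $\mu$ of the arcs.

The forward set is determined by the acyclic orientation that the order induces on the underlying multigraph. We count these orientations by a classical argument (see [18]). If two orientations have the same outdegrees, the edges on which they differ form a union of directed cycles in each. An acyclic orientation is therefore determined by its outdegrees. By the inequality of arithmetic and geometric means, the number of forward sets is at most
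$$\prod_v(\deg(v)+1)\le(kd+1)^K\le(k^2+1)^K.\tag{12}$$

*Step 2: Sampling.* Keep each arc of $B^k$ independently with probability $p=\varepsilon/(128d)$. The expected mean degree is $s=pkd=\varepsilon k/128$, and the expected number of kept arcs is $M=sK/2$.

By the Chernoff bounds, a binomial variable with mean at most $M$ deviates from its mean by more than $\varepsilon M$, in a specified direction, with probability at most $e^{-\varepsilon^2M/3}$. By (4),
$$e^{-\varepsilon^2M/3}=e^{-\varepsilon^3kK/768}\le(k^2+1)^{-K}e^{-2K}.$$
Using (12), the following two statements hold except with probability at most $2e^{-2K}<1/2$:

- at least $(1-\varepsilon)M$ arcs are kept;
- every forward set contains at most $(\mu+\varepsilon)M$ kept arcs.

Next, consider ordered triples $(v,e,f)$, where $e$ and $f$ are distinct kept arcs incident with $v$. Let $Y$ count the triples in which $e$ and $f$ have the same direction, and let $Y'$ count the others. Since $B$ is well spread,
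$$\mathbb E\,Y\le16p^2d^2kK=\frac{\varepsilon M}{4}.$$
The coordinates of a uniformly chosen vertex are independent, so
$$\mathbb E\,Y'=p^2k(k-1)d^2K\le s^2K.$$
By Markov's inequality, each of the conditions $Y\le\varepsilon M$ and $Y'\le4s^2K$ fails with probability at most $1/4$. Some sample therefore has all four properties. Fix such a sample.

*Step 3: Deleting conflicts.* Delete every kept arc that shares a vertex with another kept arc of the same direction. At most $Y$ arcs are deleted. The resulting digraph $D$ is thin and has at least $(1-2\varepsilon)M\ge M/2$ arcs. Since $\mu\le1$ and $\varepsilon\le1/4$,
$$\mu(D)\le\frac{\mu+\varepsilon}{1-2\varepsilon}\le\mu+6\varepsilon.$$

Let $d'$ be the mean degree of $D$. Thinness gives $d'\le k$. The arc count gives $d'\ge s/2$, and $s/2\ge1$ by (4). Finally, any two arcs of $D$ at a common vertex have different directions, so
$$\sum_v\deg_D(v)\big(\deg_D(v)-1\big)\le Y'\le4s^2K\le16\,d'^2K.$$
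Thus $D$ is well spread. ∎
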